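\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Bounding the Model Update during Training:\\ A Sharp Initialization Rule for Dense and Sparse\\ Sub-LN Transformers of Fixed Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeepNet and \textsc{Magneto} choose an initialization by bounding the model update, the change in output caused by a training step, to first order and at initialization. We determine when such a bound holds for finite steps during training. We study Sub-LayerNorm Transformers of fixed width and sequence length, with $L\to\infty$ sub-layers, Gaussian weights and score biases, and output projections of gain $\gamma\le L^{-1/2}$. They are trained for any fixed number of steps by SGD or by Adam with fixed $\epsilon$, with learning rate $\eta/L$ and a noisy error signal. For softmax with logit scale $1\le\beta\le L^{1-\kappa}$, where $\kappa>0$, the update is $O(\eta)$ in probability for all schedules if and only if $\gamma=O((L\beta)^{-1/2})$. For top-$k$ attention or experts, the condition is $\gamma=O(1/L)$. Above this gain a sparse network still satisfies the first-order bound, yet every step with $1/L\ll\eta\ll L\gamma^2$ moves its output by $\Theta(L\gamma^2)$. We also show that the gain $O(1/L)$ bounds the update by $O(\eta+L^{-1/3})$ for all these sub-layers, all inputs and all losses, over any number of clipped steps whose values of $\eta$ have a bounded sum. The main tool turns backpropagation into a process that runs forward in depth.
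\end{abstract}

\begin{table}[h]
\centering
\begin{tabular}{ll|c}
\toprule
\multicolumn{2}{c|}{\textbf{Sub-layers}} & \textbf{Largest stable gain}\\
\midrule
\textbf{Dense} & softmax, bounded logit scale & $L^{-1/2}$\\
 & softmax, logit scale $\beta\le L^{1-\kappa}$ & $(L\beta)^{-1/2}$\\
\midrule
\textbf{Sparse} & top-$k$ attention or top-$k$ experts & $L^{-1}$\\
\bottomrule
\end{tabular}
\caption{The rule of Theorem~\ref{thm:rule}, up to constants, among gains $\gamma\le L^{-1/2}$.}
\end{table}

\section{Introduction}

Wang et al.~\cite{magneto} asked for a Foundation Transformer: one backbone for all tasks, with a guarantee of stable training. Their candidate, \textsc{Magneto}, combines Sub-LayerNorm (Sub-LN) with a gain derived from the model update, as in Fixup~\cite{fixup} and DeepNet~\cite{deepnet}. The derivation concerns the first SGD step as the learning rate tends to zero. It also leaves out the scores that decide which tokens are read.

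A training run takes finite steps from weights that are no longer independent, and many current models select tokens or experts by a hard top-$k$ rule. Such selections are volatile. Zheng et al.~\cite{gspo} report that one update of a 48-layer mixture of experts changes about 10\% of the activated experts, and Ma et al.~\cite{r3} connect routing changes to failed training runs. One would like to know which initializations keep the actual update proportional to the learning rate, and how the answer depends on the sub-layer.

For networks without hard selection, the branch scale $L^{-1/2}$ is known to be critical at initialization~\cite{tau,stable,marion}. Training in large-depth limits has been studied at this scale~\cite{bordelon,tp6} and at the scale $1/L$~\cite{completep,chizat}. Jiang et al.~\cite{moe} adopt $1/L$ for mixtures of experts and derive a mean-field limit with diverging width and expert count. At fixed width, Gassiat and Suciu~\cite{gassiat} handle the dependence created by training with rough paths, which requires smooth vector fields. Large attention logits are a known source of instability~\cite{zhai,goldt}, and mean-field theory shows that discontinuous layers impair signal propagation at initialization~\cite{quant}. These works do not give a necessary and sufficient condition on the gain for finite training steps.

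In this work, we prove such a condition for Sub-LN Transformers of fixed width, trained for a fixed number of steps with a noisy error signal. The critical gain falls from $L^{-1/2}$ to $L^{-1}$ as selection becomes sharper. For sparse networks above the critical gain, we find a range of learning rates in which the order of the update does not depend on the learning rate at all. This persists after earlier steps of order one, and a first-order calculation cannot detect it. Finally, we show that the gain $1/L$ gives a uniform guarantee over arbitrarily many clipped steps of bounded total size.

\section{TL;DR for Practitioners}

In the setting of Section~\ref{sec:main}, the results have three consequences.
\begin{enumerate}
\item Attention scores matter. Multiplying the logits by $\beta$ must be paid for by dividing the gain of the output projections by $\sqrt\beta$.
\item With hard selection and gain $L^{-1/2}$, lowering the learning rate does not calm the network. A step with $1/L\ll\eta\ll1$ changes the selections in a positive fraction of the sub-layers and changes the output by order one.
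\item The gains $O(1/L)$ are the only ones in our range that are stable for all the sub-layers considered.
\end{enumerate}

\section{Model Update during Training}\label{sec:main}

\subsection{Architecture: Dense and Sparse Sub-LayerNorm}

All dimensions are fixed and $L\to\infty$. An input is a matrix $X\in\R^{d\times n}$ with $d\ge4$ and $n\ge2$ pairwise distinct columns $x_i$. We use $\LN(x)=x/\sqrt{\varepsilon+|x|^2/\dim x}$ with fixed $\varepsilon>0$, applied to each column, and write $\bar x=(\LN(x),1)$. The norm $|\cdot|$ is Euclidean or Frobenius. The network is
\begin{equation}
X_0=X,\qquad X_l=X_{l-1}+W_l\,U(\omega_l,X_{l-1}),\qquad F(X;\theta)=\LN(X_L).
\end{equation}
Here $W_l$ is the output projection, $\omega_l$ collects the other weights, and the form of $U$ depends on the parity of $l$.

Odd sub-layers are multi-head attention, bidirectional or causal. Each head has scores
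\[
s_{ij}=\langle W^Q\bar x_i,W^K\bar x_j\rangle+b_{i-j}
\]
with relative position biases. It converts them to weights $a_{ij}$ and outputs $\sum_ja_{ij}W^V\bar x_j$. Column $i$ of $U$ is $\LN$ of the concatenated head outputs.

Even sub-layers are feed-forward layers with $E\ge1$ experts. The scores $s_{ie}=\langle r_e,\LN(x_i)\rangle+b_e$ are converted to weights $a_{ie}$, and column $i$ of $U$ is $(a_{ie}\LN(\phi(W^1_e\bar x_i)))_{e\le E}$. The case $E=1$ is the usual Sub-LN layer. The activation $\phi\not\equiv0$ is $C^2$ with polynomially bounded derivatives, for example GELU.

We consider two ways to convert scores to weights.
\begin{itemize}
\item \textbf{Dense.} Always $a=\mathrm{softmax}(\beta s)$, where $1\le\beta\le L^{1-\kappa}$ for a fixed $\kappa\in(0,1]$.
\item \textbf{Sparse.} At least one of the two types of sub-layer keeps only the $k$ largest scores and applies softmax to them, with $k<n$ or $k<E$ respectively. Ties are broken by index. In this case we set $\beta=\kappa=1$.
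\end{itemize}

At initialization the entries of $\omega_l$, including the score biases $b$, are independent standard Gaussians. We take $W_l=\gamma G_l$ with $G_l$ independent and standard Gaussian, and assume
\[
V:=L\gamma^2\le1 .
\]
Up to a constant, this is the range in which the residual stream stays bounded.

\subsection{Training}

Step $s$ uses a fixed input $X^s$. The task head and the loss enter only through the error signal $R^s\in\R^{d\times n}$, the gradient of the loss with respect to $F$. Backpropagation, with the selected sets held fixed, gives the gradient $g^s$. All weights are updated entrywise by
\begin{equation}\label{eq:opt}
\theta^s=\theta^{s-1}-\frac{\eta_s}{L}\Psi_s,\qquad
\Psi_s=\frac{\sum_{u\le s}\alpha_{su}g^u}{\epsilon_0+\sqrt{\sum_{u\le s}\alpha'_{su}(g^u)^2}} .
\end{equation}
The coefficients do not depend on $L$, and $\alpha_{ss}>0$, $\alpha'_{su}\ge0$, $\epsilon_0>0$. This covers SGD, momentum and Adam. The schedule $\eta_s\in(0,1]$ is deterministic and may depend on $L$.

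We write $O_P$, $\Omega_P$ and $\Theta_P$ for upper, lower and two-sided bounds in probability as $L\to\infty$. Theorems~\ref{thm:rule} and~\ref{thm:sparse} use the following assumption.

\paragraph{Noisy error signal.} \emph{We have $R^s=O_P(1)$. Given $\theta^0,R^1,\dots,R^{s-1}$, the signal $R^s$ has a density bounded by a constant.}

\medskip
This holds for squared loss on $F$ with fresh Gaussian label noise of any fixed positive variance. It holds for any loss with bounded gradient if such noise is added to $R^s$. It also holds when the objective is the label logit considered in~\cite{magneto}, the vocabulary matrix is Gaussian, and no label is repeated.

\subsection{Initialization: The Sharp Rule}

The model update at step $t$ is $\Delta F_t=|F(X^t;\theta^t)-F(X^t;\theta^{t-1})|$. We ask for the upper bound sought in~\cite{fixup,deepnet,magneto}, at every step and for every step size.

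\begin{framed}
\noindent\textbf{GOAL:} $\Delta F_t=O_P(\eta_t)$ for every fixed $t$, all fixed inputs and every schedule.
\end{framed}

\begin{theorem}\label{thm:rule}
Let $V\le1$ and let the error signal be noisy. For every optimizer of the form \eqref{eq:opt}, the goal holds if and only if
\[
\gamma=O\big((L\beta)^{-1/2}\big)\quad\text{in the dense case},\qquad
\gamma=O(L^{-1})\quad\text{in the sparse case}.
\]
If the condition fails, the goal fails at $t=1$ for every input.
\end{theorem}

Hard selection thus obeys the dense formula with $\beta=L$. The two cases fail in different ways. A dense network fails because its gradient explodes. A sparse network fails although its first-order update is bounded.

\paragraph{Model Update for Sparse Sub-Layers}
Fix $0\le r<t$ and suppose that steps $r+1,\dots,t$ use the same input $X$. Put
\[
\eta=\max_{r<s\le t}\eta_s,\qquad \Delta F=|F(X;\theta^t)-F(X;\theta^r)| .
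\]
A sub-layer \emph{flips} if its selected sets differ between these two forward passes. The first $r$ steps may use any inputs and any step sizes in $(0,1]$.

\begin{theorem}\label{thm:sparse}
Consider a sparse network with $V\le1$ and a noisy error signal.
\begin{enumerate}
\item[(a)] Always $\Delta F=O_P(\eta+V)$. If $L\eta\to0$, then $\Delta F=O_P(\eta)$, and with probability tending to one no sub-layer flips.
\item[(b)] If $L\eta\to\infty$ and $\eta/V\to0$, then $\Delta F=\Theta_P(V)$, and $\Theta_P(LV)$ sub-layers flip.
\item[(c)] The derivative of $F(X^t;\theta^t)$ in $\eta_t$ at $\eta_t=0$ is $O_P(1)$. For plain SGD it is $\Theta_P(1)$.
\end{enumerate}
\end{theorem}

By (c), the first-order criterion accepts every gain $\gamma\le L^{-1/2}$. By (b), the actual update can exceed its prediction by an unbounded factor whenever $L\gamma\to\infty$.

\paragraph{Model Update over a Whole Run}
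At the gain $1/L$ we can drop the assumptions on the error signal and the number of steps, at the price of a vanishing additive term.

\begin{theorem}\label{thm:run}
Let $\gamma=O(1/L)$. Let the network be sparse, or use softmax with an arbitrary $\beta\ge1$. For each $S$ there is $C_S$, independent of $L$ and $\beta$, such that with probability tending to one
\[
|F(X;\theta')-F(X;\theta)|\le C_S\big(L\|\theta'-\theta\|_\infty+L^{-1/3}\big)
\]
simultaneously for all $X$ and all $\theta,\theta'$ within $S/L$ of $\theta^0$ in $\|\cdot\|_\infty$.
\end{theorem}

For example, suppose that step $s$ moves each entry by at most $\eta_s/L$, as in clipped SGD or sign descent. Then $\Delta F_t\le C_S(\eta_t+L^{-1/3})$ as long as $\sum_{s\le t}\eta_s\le S$, for any data and any loss.

\paragraph{Derivation}
The scale $V$ has a simple explanation. Two passes at distance $\delta$ make different selections with probability about $\delta$ per sub-layer, and each flip adds about $\gamma^2$ to $\delta^2$. In relative depth $x$ this suggests $d(\delta^2)/dx\approx V\delta$. Any small positive seed then grows like $Vx$. The same mechanism separates particles in rough random flows~\cite{bgk,ljr}.

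This calculation treats the next sub-layer as independent of the current state, which is false after training. The gradient of each sub-layer depends on all later ones. Since a single flip can change the output by order $V$, the dependence cannot be discarded as a small error.

We remove it by solving the backward recursion in the forward direction. Given the gradients $p^1,\dots,p^t$ at the \emph{input}, the whole training history of sub-layer $l$ is determined by the first $l$ sub-layers. We prove that the joint law of the initial weights and these gradients is contiguous to a law under which they are independent. Martingale arguments in depth then apply to the trained network. The change of variables is the shooting method of optimal control, used for network design in~\cite{shoot}. The density comparison is in the spirit of initial enlargement of filtrations~\cite{jacod}. Full proofs are in the appendix.

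\section{Conclusion}

We determined which gains keep the model update proportional to the learning rate during training, for dense and sparse Sub-LN Transformers. In our setting, a backbone that must accept hard selection needs the gain $O(1/L)$.

The sharp results concern fixed width, a fixed number of steps and a noisy error signal, and their constants may depend on all three. They use one learning rate for all weights and a fixed Adam $\epsilon$. They do not cover finite logit scales $\beta\ge L^{1-o(1)}$, or gains above order $L^{-1/2}$ such as the $\sqrt{\log L}$ of \textsc{Magneto}. Whether very long training suppresses the effect in Theorem~\ref{thm:sparse}(b) remains open.

\begin{thebibliography}{99}\small
\bibitem{bgk} D. Bernard, K. Gaw\k{e}dzki, A. Kupiainen. Slow modes in passive advection. \emph{J. Stat. Phys.}, 1998.
\bibitem{quant} Y. Blumenfeld, D. Gilboa, D. Soudry. A mean field theory of quantized deep networks: the quantization-depth trade-off. NeurIPS, 2019.
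\bibitem{bordelon} B. Bordelon, L. Noci, M. Li, B. Hanin, C. Pehlevan. Depthwise hyperparameter transfer in residual networks: dynamics and scaling limit. arXiv:2309.16620.
\bibitem{chizat} L. Chizat. The hidden width of deep ResNets. Preprint, 2025.
\bibitem{completep} N. Dey et al. Don't be lazy: CompleteP enables compute-efficient deep transformers. 2025.
\bibitem{gassiat} P. Gassiat, F. Suciu. A gradient flow on control space with rough initial condition. arXiv:2407.11817.
\bibitem{goldt} A. Giorlandino, S. Goldt. Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333.
\bibitem{stable} S. Hayou et al. Stable ResNet. arXiv:2010.12859.
\bibitem{jacod} J. Jacod. Grossissement initial, hypoth\`ese (H$'$) et th\'eor\`eme de Girsanov. \emph{Lecture Notes in Math.} 1118, 1985.
\bibitem{moe} T. Jiang, B. Bordelon, C. Pehlevan, B. Hanin. Hyperparameter transfer with mixture-of-experts layers. arXiv:2601.20205.
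\bibitem{ljr} Y. Le Jan, O. Raimond. Integration of Brownian vector fields. \emph{Ann. Probab.}, 2002.
\bibitem{r3} W. Ma et al. Stabilizing MoE reinforcement learning by aligning training and inference routers. arXiv:2510.11370.
\bibitem{marion} P. Marion, A. Fermanian, G. Biau, J.-P. Vert. Scaling ResNets in the large-depth regime. arXiv:2206.06929.
\bibitem{shoot} F.-X. Vialard, R. Kwitt, S. Wei, M. Niethammer. A shooting formulation of deep learning. NeurIPS, 2020.
\bibitem{deepnet} H. Wang et al. DeepNet: scaling Transformers to 1,000 layers. arXiv:2203.00555.
\bibitem{magneto} H. Wang et al. Foundation Transformers. arXiv:2210.06423.
\bibitem{tp6} G. Yang, D. Yu, C. Zhu, S. Hayou. Tensor Programs VI: feature learning in infinite-depth neural networks. ICLR, 2024.
\bibitem{zhai} S. Zhai et al. Stabilizing Transformer training by preventing attention entropy collapse. ICML, 2023.
\bibitem{fixup} H. Zhang, Y. Dauphin, T. Ma. Fixup initialization: residual learning without normalization. ICLR, 2019.
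\bibitem{tau} H. Zhang, D. Yu, M. Yi, W. Chen, T.-Y. Liu. Stabilize deep ResNet with a sharp scaling factor $\tau$. arXiv:1903.07120.
\bibitem{gspo} C. Zheng et al. Group sequence policy optimization. arXiv:2507.18071.
\end{thebibliography}

\appendix

\section{Estimates for a Single Sub-Layer}

Constants $c,C>0$ do not depend on $L,\gamma,\beta$ or the schedule, and may change between lines. The map $\LN$ is bounded, has bounded derivatives, and is bi-Lipschitz on bounded sets.

Let $\sigma(\omega,X)$ be the list of selected sets, which is constant in the dense case. Then $U=u_{\sigma(\omega,X)}(\omega,X)$, where each $u_\sigma$ is $C^2$. We write $\Pi$ for a bound of the form $C(1+|\omega|)^C$, and $\Pi_0$ for such a bound that does not involve the score biases. Set
\[
B(\omega,X)=1+\beta\sum e^{-\beta|s-s'|}\le C\beta,
\]
where the sum is over pairs of scores with distinct indices that compete in one softmax.

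\begin{lemma}\label{lem:upper}
The following hold uniformly in $X$, with derivatives taken in $(\omega,X)$.
\begin{enumerate}
\item[(i)] $|u_\sigma|\le C$, $|Du_\sigma|\le\Pi B$ and $|D^2u_\sigma|\le\beta\Pi B$. Also $\E[\Pi B]\le C$ and $\E[(\Pi B)^2]\le C\beta$.
\item[(ii)] The probability that $\sigma$ is not constant on the ball of radius $h$ about $(\omega,X)$ is at most $Ch$.
\item[(iii)] View $U$ as a function of $\omega$ and $Y=\LN(X)$. Let $\mathrm{osc}(\omega,Y,h)$ be the diameter of its values within distance $h$ of $(\omega,Y)$. Then $\E\,\mathrm{osc}(\omega,Y,h)\le Ch$, for every $\beta\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A softmax satisfies $Da_j=\beta\sum_{j'}a_ja_{j'}(Ds_j-Ds_{j'})$. For $j\ne j'$ we have $a_ja_{j'}\le e^{-\beta|s_j-s_{j'}|}$ and $|D(a_ja_{j'})|\le\beta\Pi a_ja_{j'}$. The chain rule and $B^2\le C\beta B$ give the derivative bounds. Competing scores have distinct additive Gaussian biases. Integrating over one of them gives $\E[\Pi\beta e^{-\beta|s-s'|}]\le C$, and both moment bounds follow.

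(ii) Assume $h\le1$. On the ball the scores move by at most $q=\Pi_0h$, so a selection can change only if some gap is at most $2q$. Given the weights other than the biases, this has probability at most $Cq$.

(iii) Again assume $h\le1$. For softmax and for top-$k$ softmax, $a_j$ is nonincreasing in every other score and invariant under a common shift. Write $a_j(b)$ for its value as a function of its own bias, which is monotone with values in $[0,1]$. On the ball, $a_j$ lies between $a_j(b-2q)$ and $a_j(b+2q)$. The integral of this difference over $b$ is at most $4q$. Finally, $\mathrm{osc}$ is at most $\Pi_0$ times the sum of $h$ and the oscillations of the weights $a_j$.
\end{proof}

\begin{lemma}\label{lem:lower}
Fix an input. There is $c>0$ such that the following hold for all $X,X'$ within $c$ of it.
\begin{enumerate}
\item[(i)] For a top-$k$ sub-layer,
\[
\PP\big(\sigma(\omega,X)\ne\sigma(\omega,X'),\ |U(\omega,X)-U(\omega,X')|\ge c\big)\ge c|X-X'| .
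\]
\item[(ii)] For dense attention with $\beta$ large enough and any matrix $T$,
\[
\PP\big(|D_XU[T]|\ge c\beta|T|\big)\ge c/\beta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the first attention head at token $n$, which sees every token. Its score gaps are
\[
s_{nj}-s_{nj'}=\langle (W^Q)^\top W^K,M_{jj'}(X)\rangle+b_{n-j}-b_{n-j'},\qquad M_{jj'}=\bar x_n(\bar x_j-\bar x_{j'})^\top .
\]
The map $X\mapsto(M_{jj'})_{j,j'}$ has injective differential at the input. Indeed, the last rows determine the variations of all $\bar x_j-\bar x_{j'}$. These differences are nonzero, so the variation of $\bar x_n$ is determined too. Hence, with $\delta=|X-X'|$, some pair has $|M_{jj'}(X)-M_{jj'}(X')|\ge c\delta$.

For $|M|=1$, the variable $\langle (W^Q)^\top W^K,M\rangle$ has variance at least one and bounded fourth moment. By the Paley--Zygmund inequality, the weights other than the biases satisfy the following with probability at least $c$: they are bounded by $C$, the gap of this pair changes by at least $c\delta$, and $|W^V(\bar x_j-\bar x_{j'})|\ge c$.

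Given such weights, the scores at $X$ are independent unit-variance Gaussians with bounded means. With probability at least $c\delta$, they are bounded, $k-1$ of the other scores exceed both $s_{nj}$ and $s_{nj'}$ by one, the rest lie below both by one, and the gap has opposite signs at $X$ and $X'$. Then $j$ and $j'$ are exchanged in the selected set. The head output changes by $\pm aW^V(\bar x_j-\bar x_{j'})+O(\delta)$ with $a\ge c$. All head outputs are bounded, so $U$ changes by at least $c$.

For experts, choose a token with $|\bar x_i-\bar x_i'|\ge c\delta$ and use experts $1$ and $2$ in the same way. Replace the condition on $W^V$ by $|\LN(\phi(W_1^1\bar x_i))|\ge c$, which has probability at least $c$. Expert $1$ is selected at exactly one of $X,X'$, so its block of $U$ changes by at least $c$.

For (ii), choose the pair with $|DM_{jj'}[T]|\ge c|T|$, and require the derivative of its gap to be at least $c|T|$ in absolute value. With conditional probability at least $c/\beta$, the gap is at most $1/\beta$ in absolute value and all other scores are lower by one. The derivative of the head output is then
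\[
\beta a_ja_{j'}\,D(s_{nj}-s_{nj'})[T]\;W^V(\bar x_j-\bar x_{j'})+O\big((1+\beta e^{-\beta})|T|\big),
\]
with $a_ja_{j'}\ge c$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $d\ge4$, $h>0$ and $\rho(Y)=\sqrt{h^2+|Y|^2}$ on $\R^{d\times n}$. Let $G$ be standard Gaussian with $d$ rows, and let $Y,D$ be fixed. Put $\rho=\rho(Y)$, $\rho_+=\rho(Y+GD)$ and $z=\min(1,|D|^2/\rho^2)$. Then
\[
\E\rho_+^{-1}\le(1-cz)\rho^{-1},\qquad \E\rho_+^{-2}\le\rho^{-2},\qquad \E\rho_+\ge(1+cz)\rho .
\]
The first inequality also holds for $h=0$ and $Y\ne0$.
\end{lemma}

\begin{proof}
Replace $G$ by a matrix Brownian motion on $[0,1]$. By It\^o's formula, the drift of $\rho^\alpha$ at a point $Y$ is
\[
\tfrac\alpha2\rho^{\alpha-2}\big(d|D|^2+(\alpha-2)|YD^\top|^2/\rho^2\big).
\]
Since $|YD^\top|\le\rho|D|$, this is at most $-\frac12|D|^2\rho^{-3}$ for $\alpha=-1$, at most $0$ for $\alpha=-2$, and at least $|D|^2\rho^{-1}$ for $\alpha=1$. Up to time $\min(1,\rho^2/|D|^2)$, the mean of the squared radius is at most $(d+1)\rho^2$. Apply Jensen's inequality and integrate over this interval. The case $h=0$ follows by monotone convergence.
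\end{proof}

\section{Training as a Forward Process in Depth}\label{app:shoot}

In this section $V\beta=O(1)$, which always holds in the sparse case. Fix $t$ and put $X^{t+1}=X^t$. For $s\le t+1$, pass $s$ runs $\theta^{s-1}$ on $X^s$. Denote its streams by $X_l^s$, its features by $U_l^s$, and the Jacobian of its $l$-th branch in $X$ by $A_l^s$. The gradients $P_l^s$ with respect to the streams satisfy $P_{l-1}^s=(I+A_l^s)^\top P_l^s$.

Given $p=(p^1,\dots,p^t)$, the \emph{forward process} starts from $P_0^s=p^s$. At sub-layer $l$ it treats $s=1,\dots,t$ in turn. It computes $X_l^s$, sets
\[
P_l^s=(I+A_l^s)^{-\top}P_{l-1}^s,
\]
computes the gradient $g_l^s$ from $P_l^s$, and updates the sub-layer by \eqref{eq:opt}. It then computes $X_l^{t+1}$. The process is undefined if an inverse does not exist. When it is defined and $p$ consists of the true input gradients, it reproduces the training run. For fixed $p$, it is adapted to the filtration generated by $(\omega_j,G_j)_{j\le l}$. We write $\E_l$ for the corresponding conditional expectation.

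We make two changes to obtain the \emph{guarded process}. First, selections are computed from the initial weights $\omega_l$. Second, given caps $K_s>|p^s|+1$, we set $P_l^s=P_{l-1}^s$ and $g_l^s=0$ whenever $|P_{l-1}^s|>K_s$ or $|\omega_l|+|G_l|>\log L$. From now on constants may depend on $p$ and the caps.

Omit the index $l$ and define
\[
H^s_\sigma(X)=W^su_\sigma(\omega^s,X)-\gamma Gu_\sigma(\omega,X).
\]
If $|\omega|+|G|>\log L$, the sub-layer is never updated and $H^s_\sigma=0$. Otherwise $\Pi=L^{o(1)}$. Since $(\gamma+1/L)\beta\le CL^{-\kappa/2}$, induction on $s$ and Lemma~\ref{lem:upper}(i) give, for large $L$,
\begin{equation}\label{eq:moves}
|A^s|\le L^{-\kappa/3},\qquad |W^s-W^{s-1}|\le C\eta_s/L,\qquad |\omega^s-\omega^{s-1}|\le C\eta_sL^{-1-\kappa/3}.
\end{equation}
In particular, the logits change by $o(1)$ between $\omega$ and $\omega^s$, so $B$ changes by a bounded factor. The bounds on $Du_\sigma$ and $D^2u_\sigma$ now give, for all $\sigma$ and $X$,
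\begin{equation}\label{eq:H}
|H^s_\sigma-H^{s-1}_\sigma|\le C\eta_s/L,\qquad |H^s_\sigma|\le C/L,\qquad |D_XH^s_\sigma|\le\Pi B(\omega,X)/L .
\end{equation}

\begin{lemma}\label{lem:reg}
Fix $p$. For $\lambda\le1$, the guarded process satisfies
\begin{equation}\label{eq:slow}
\E\max_{l\le\lambda L}|X_l^s-X^s|^2\le C\lambda,\qquad \E\max_{l\le\lambda L}|P_l^s-p^s|^2\le C\lambda .
\end{equation}
For each $\epsilon>0$, the caps can be chosen so that the forward process is defined and equals the guarded one with probability at least $1-\epsilon-o(1)$. In the forward process, $X_L^s$, the Jacobian $J^s=(I+A_L^s)\cdots(I+A_1^s)$ and its inverse are $O_P(1)$.
\end{lemma}

\begin{proof}
An increment of $X^s$ is a centered term of variance $O(1/L)$ plus a term of size $O(1/L)$. Doob's inequality gives the first bound.

Let $\bar A=A_l^s\one\{|\omega_l|+|G_l|\le\log L\}$. We have $A_l^s=\gamma G_lD_Xu_\sigma+D_XH^{s-1}_\sigma$. The first term is odd in $G_l$, and the indicator is even. Lemma~\ref{lem:upper}(i) and \eqref{eq:H} give
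\[
|\E_{l-1}\bar A|\le C/L,\qquad \E_{l-1}|\bar A|^2\le C\beta(\gamma^2+L^{-2})\le C/L .
\]
Since $|\bar A|\le1/2$, the same bounds hold for $(I+\bar A)^{-1}-I$. Let $M_l$ be the running product of either kind of factor, possibly stopped. The one-step recursion gives $\E|M_l|^2\le C$, and Doob's inequality then gives $\E\max_{l\le\lambda L}|M_l-I|^2\le C\lambda$. This proves the second bound.

The constant for pass $s$ depends only on $K_1,\dots,K_{s-1}$. We can therefore choose the caps successively so that one is exceeded with probability at most $\epsilon$. The cutoff $\log L$ is exceeded with probability $o(1)$. In the sparse case, Lemma~\ref{lem:upper}(ii) shows that $\sigma$ is constant on all the balls of radius $CL^{-4/3}$ about $(\omega_l,X_{l-1}^s)$, except with probability $O(L^{-1/3})$. By \eqref{eq:moves}, the use of $\omega_l$ then changes no selection. Thus the processes agree, and the last claim follows by letting $\epsilon\to0$.
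\end{proof}

\begin{lemma}[Transfer to training]\label{lem:transfer}
Let $\PP_L$ be the law of $(\theta^0,P_0^1,\dots,P_0^t)$ in the true run. Let $\QQ_L$ be the law of $(\theta^0,p)$ with $p$ standard Gaussian and independent of $\theta^0$. If $\QQ_L(\mathcal E_L)\to0$, then $\PP_L(\mathcal E_L)\to0$.
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. In the true run $P_0^t=M^\top R^t$, where $M=D\LN(X_L^t)J^t$. By Lemma~\ref{lem:reg}, integrated over $p$, and the induction hypothesis, the first $t-1$ steps of the forward process are defined with $\PP_L$-probability tending to one. On this event $M$ is a function of $(\theta^0,p^1,\dots,p^{t-1})$. For the same reasons, $M$ and $M^{-1}$ are $O_P(1)$ under $\PP_L$.

Suppose that their operator norms are at most $K$. Given $\theta^0$ and the earlier error signals, $P_0^t$ then has density at most $CK^{dn}$. On the ball of radius $K^2$, this is at most $C_K$ times the Gaussian density. Let $q_L(\theta^0,p^1,\dots,p^{t-1})$ be the Gaussian measure of the section of $\mathcal E_L$. Then
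\[
\PP_L(\mathcal E_L)\le\PP\big(\max(\|M\|,\|M^{-1}\|,|R^t|)>K\big)+C_K\E_{\PP_L}q_L+o(1).
\]
We have $q_L\to0$ in $\QQ_L$-probability, hence in $\PP_L$-probability by induction. Since $q_L\le1$, its mean tends to zero. Now let $K\to\infty$.
\end{proof}

A sequence is $O_P(1)$ exactly when it exceeds every sequence $K_L\to\infty$ with vanishing probability, and similarly for $\Omega_P$. By the two lemmas and dominated convergence, \emph{it suffices to prove such bounds for the guarded process, for almost every fixed $p$ and all fixed caps}. We do so in the next two sections.

\section{Model Update: Upper Bounds}\label{app:up}

Compare passes $r+1$ and $t+1$, with $r,t,\eta$ as in Theorem~\ref{thm:sparse}. Put $\Delta_l=X_l^{t+1}-X_l^{r+1}$ and $\delta_l=|\Delta_l|$, so $\delta_0=0$. At sub-layer $l$, call the two incoming streams $Y,Y'$, their selections $\sigma,\sigma'$, and their distance $\delta$. Then
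\begin{equation}\label{eq:delta}
\Delta_l=\Delta_{l-1}+\gamma G_lD_l+e_l,
\end{equation}
where $D_l=U(\omega_l,Y')-U(\omega_l,Y)$ and $e_l=H^t_{\sigma'}(Y')-H^r_\sigma(Y)$. Define
\[
\chi=\min\Big(1,\ \one\{\sigma\ne\sigma'\}+\delta\,\Pi\int_0^1B(\omega_l,Y+x(Y'-Y))\,dx\Big).
\]
Neither $D_l$ nor $\chi$ depends on $G_l$. Lemma~\ref{lem:upper} and \eqref{eq:H} give
\begin{equation}\label{eq:chi}
|D_l|\le C\chi,\qquad |e_l|\le C(\eta+\chi)/L,\qquad \E_{l-1}\chi\le C\delta .
\end{equation}
Expand the square in \eqref{eq:delta} and use $2|\gamma G_lD_l||e_l|\le|\gamma G_lD_l|^2+|e_l|^2$. This gives
\begin{equation}\label{eq:second}
\E_{l-1}\delta_l^2-\delta^2\le C(\delta^2+\eta^2)/L+C(\gamma^2+L^{-2})\,\E_{l-1}\chi^2 .
\end{equation}

\subsection{Dense Networks}

Here $\E_{l-1}\chi^2\le C\beta\delta^2$. If $V\beta=O(1)$, the last term of \eqref{eq:second} is at most $C\delta^2/L$. Gr\"onwall's inequality gives $\E\delta_L^2\le C\eta^2$. This proves sufficiency in the dense case of Theorem~\ref{thm:rule}.

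\subsection{Sparse Networks}

Here $\E_{l-1}\chi^2\le C\delta$, so the last term of \eqref{eq:second} is at most $C(V+1/L)\delta/L$. Hence
\begin{equation}\label{eq:sparseup}
\max_l\E\delta_l^2\le C(\eta+V+1/L)^2,\qquad \E[\text{number of flips}]\le CL(\eta+V+1/L).
\end{equation}

Next let $\tilde\delta_l$ equal $\delta_l$ before the first flip and zero from then on. The event that sub-layer $l$ does not flip is independent of $G_l$, and on it $\chi\le\Pi\delta$. The same computation gives $\E\tilde\delta_l^2\le C\eta^2$. The probability of any flip is therefore at most $C\sum_l\E\tilde\delta_l\le CL\eta$.

Every subsequence has a further subsequence on which either $L\eta\to0$ or $\eta\ge c/L$. In the first case $\delta_L=O_P(\eta)$, and in the second \eqref{eq:sparseup} gives $O_P(\eta+V)$. This proves Theorem~\ref{thm:sparse}(a). If $\gamma=O(1/L)$, then $V=O(1/L)$ and both cases give $O_P(\eta)$. This proves sufficiency in the sparse case of Theorem~\ref{thm:rule}.

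\section{Model Update: Lower Bounds for Sparse Networks}

Let $\tau_0$ be the first $l$ at which some $X_l^s$ or $P_l^s$ is farther than $c_0$ from its initial value, capped at $\lfloor L/2\rfloor$. The constant $c_0\le1$ will be small, and in particular small enough for Lemma~\ref{lem:lower}. By \eqref{eq:slow},
\begin{equation}\label{eq:exit}
\PP(\tau_0\le\lambda L)\le C\lambda\qquad(\lambda<1/3).
\end{equation}

Assume that $M:=L\eta\to\infty$ and $\eta/V\to0$. Set $h_1=M^{2/3}/L$ and $h_2=M^{5/6}/L$. Then
\begin{equation}\label{eq:scales}
1/L\ll h_1\ll h_2\ll\eta\ll V,\qquad \eta/(Lh_1^2)\to0 .
\end{equation}
We show that $\delta_l$ reaches $h_2$, then grows to order $V$, and then stays at that order.

\subsection{The Update Separates the Passes}

Passing to a subsequence, assume $\eta_s/\eta\to c_s$ for $r<s\le t$, where $\max_sc_s=1$. For each type $i\in\{1,2\}$ of sub-layer, with feature map $U_i$, define
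\[
w_i(p)=\sum_{r<s\le t}c_s\,\E\Big[\Psi_s\big((p^uU_i(\omega,X^u)^\top)_{u\le s}\big)\,U_i(\omega,X)\Big],\qquad w=w_1+w_2 .
\]

We claim that $w(p)\ne0$ for almost every $p$. When $p$ is replaced by $xp$ with $x>0$, each entry of $\Psi_s$ has the form $xm/(\epsilon_0+xq)$, with $m$ bounded and $q\ge0$. This is holomorphic and locally uniformly bounded for $\mathrm{Re}\,x>0$. Hence $w(xp)$ is analytic in $x>0$.

As $x\to0$, $w(xp)/x$ tends to a linear function of $p$. If $s$ is the last index with $c_s>0$, its term in $p^s$ is a positive multiple of $p^s\Gamma$, where
\[
\Gamma=\sum_i\E\,U_i(\omega,X)^\top U_i(\omega,X)\ne0 .
\]
So $w$ has only isolated zeros on almost every ray, which proves the claim. Fix such a $p$.

Let $\tau_1$ be the minimum of $\tau_0$ and the first $l$ with $\delta_l\ge h_2$. On $\{l\le\tau_1\}$,
\begin{equation}\label{eq:seed}
\E_{l-1}e_l=-\frac\eta L\big(w_{i(l)}+O(c_0)+o(1)\big),
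\end{equation}
where $i(l)$ is the type of sub-layer $l$. To see this, note that $H^r_{\sigma'}(Y')-H^r_\sigma(Y)$ has mean norm $O(h_2/L)$. By \eqref{eq:moves}, the rest of $e_l$ is $(W^t-W^r)U(\omega_l,Y')+o(\eta/L)$. Outside an event of probability $o(1)$, the gradient of $W_l$ at step $u$ is $P_l^u(U_l^u)^\top$. Here $|P_l^u-p^u|\le c_0+o(1)$, and by Lemma~\ref{lem:upper} each feature matrix is within $O(c_0)+o(1)$ in mean of its value at the input. Finally, $\Psi_s$ is Lipschitz on bounded sets.

Replace the noise in \eqref{eq:delta} by
\[
\xi_l=\gamma G_lD_l\,\one\{|\gamma G_lD_l|\le3h_2\},
\]
which is conditionally centered by symmetry. Since $|e_l|\le h_2$, no increment with $l<\tau_1$ is changed. Thus $|\sum_{l\le\tau_1}(\xi_l+e_l)|\le5h_2$. Take the expectation and the inner product with $-w$. For $c_0$ small, \eqref{eq:seed} gives
\[
(\eta/L)(c\,\E\tau_1-C)\le Ch_2 .
\]
Hence $\E\tau_1=o(L)$. By \eqref{eq:exit}, $\delta_{\tau_1}\ge h_2$ with probability tending to one.

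\subsection{Flips Amplify the Separation}

For $h\ge h_1$ put $\rho_l=\sqrt{h^2+\delta_l^2}$, and abbreviate $\rho=\rho_{l-1}$. Since $|e_l|\le h/2$, adding $e_l$ to any matrix $Y$ changes $\rho(Y)^{-1}$ by at most $2|e_l|\rho(Y)^{-2}$. Condition on $\omega_l$, apply Lemma~\ref{lem:gauss}, and use \eqref{eq:chi}. With $z=\E_{l-1}\min(1,\gamma^2|D_l|^2/\rho^2)$, we obtain
\begin{align}
\E_{l-1}\rho_l^{-1}&\le(1-cz)\rho^{-1}+\frac{C(\eta+\delta)}{L\rho^2},\qquad \E_{l-1}\rho_l^{-2}\le4\rho^{-2},\label{eq:inv}\\
\E_{l-1}\rho_l&\ge(1+cz)\rho-\frac{C(\eta+\delta)}{L}.\label{eq:dir}
\end{align}

Take $h=h_1$ and a small constant $\zeta>0$. The constants below do not depend on $\zeta$. Fix a type of sub-layer that uses top-$k$. Call $l$ a \emph{checkpoint} if sub-layer $l+1$ has this type, and call it \emph{active} if also $l<\tau_0$ and $h_1\le\delta_l\le\zeta V$. For the sub-layer following an active checkpoint, Lemma~\ref{lem:lower}(i) gives
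\[
z\ge c\rho_l\min(1,\gamma^2/\rho_l^2).
\]

We derive three bounds at an active checkpoint. First, two applications of \eqref{eq:inv} give
\begin{equation}\label{eq:super}
\E_l\rho_{l+2}^{-1}\le\Big(1+\frac CL\Big)\rho_l^{-1}-c\min\Big(1,\frac{\gamma^2}{\rho_l^2}\Big)+\frac{C\eta}{L\rho_l^2}\le\Big(1+\frac CL\Big)\rho_l^{-1}.
\end{equation}
The last step uses $\eta/(Lh_1^2)\to0$ and $\eta/(L\gamma^2)\to0$. Second, \eqref{eq:second} gives, for large $L$,
\begin{equation}\label{eq:overshoot}
\E_l\delta_{l+1}\le2\zeta V,\qquad \E_l\delta_{l+2}^2-\delta_l^2\le C\zeta V^2/L .
\end{equation}

Third, consider
\[
\Phi_l=\frac{\rho_l}{V}-\frac1{L\rho_l}.
\]
The terms involving $z$ in \eqref{eq:inv} and \eqref{eq:dir} increase its mean by at least
\[
\frac cL\min\Big(1,\frac{\gamma^2}{\rho_l^2}\Big)\Big(\frac{\rho_l^2}{\gamma^2}+1\Big)\ge\frac cL .
\]
By \eqref{eq:scales} and \eqref{eq:overshoot}, the other terms cost at most $C(\zeta+o(1))/L$ over the two sub-layers. For $\zeta$ small,
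\begin{equation}\label{eq:clock}
\E_l\Phi_{l+2}-\Phi_l\ge c/L .
\end{equation}

Work conditionally on $\delta_{\tau_1}\ge h_2$. Let $\tau_2$ be the first checkpoint at or after $\tau_1$, and $\tau_3$ the first inactive checkpoint at or after $\tau_2$. The second bound of \eqref{eq:inv} gives $\E\rho_{\tau_2}^{-1}\le2/h_2$. Optional stopping in \eqref{eq:super} then gives
\[
\PP(\delta_{\tau_3}<h_1)\le Ch_1/h_2\to0 .
\]
By \eqref{eq:overshoot}, $\E[\delta_{\tau_3}^2;\tau_3>\tau_2]\le C\zeta V^2$. Optional stopping in \eqref{eq:clock} gives
\[
\frac cL\,\E(\tau_3-\tau_2)\le\frac{\E[\rho_{\tau_3};\tau_3>\tau_2]}V+\frac1{Lh_1}\le C\sqrt\zeta+o(1).
\]
Markov's inequality and \eqref{eq:exit} now show that, with probability at least $1-C\zeta^{1/4}-o(1)$,
\begin{equation}\label{eq:reached}
\tau_3\le\zeta^{1/4}L,\qquad \tau_0>2\zeta^{1/4}L,\qquad \delta_{\tau_3}>\zeta V .
\end{equation}

\subsection{The Separation Reaches the Output}

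Use \eqref{eq:inv} again, now with $h=\zeta^2V\gg\eta$. It gives $\E_{l-1}\rho_l^{-1}\le(1+C/L)\rho_{l-1}^{-1}$ at every sub-layer. By the maximal inequality for nonnegative supermartingales,
\[
\PP\Big(\delta_{\tau_3}>\zeta V,\ \min_{\tau_3\le l\le L}\delta_l\le\zeta^2V\Big)\le C\zeta .
\]
Since $\zeta$ is arbitrarily small, $\delta_L=\Omega_P(V)$. The final streams are $O_P(1)$, so $\Delta F=\Omega_P(V)$.

Suppose that \eqref{eq:reached} holds and this minimum exceeds $\zeta^2V$. In the $\zeta^{1/4}L$ sub-layers after $\tau_3$, each top-$k$ sub-layer flips with conditional probability at least $c\zeta^2V$. The sum of all conditional flip probabilities is therefore $\Omega_P(LV)$. The number of flips differs from this sum by a martingale whose variance is $O(LV)$, by \eqref{eq:sparseup}. Since $LV\to\infty$, the number of flips is $\Omega_P(LV)$. Together with \eqref{eq:sparseup}, this proves Theorem~\ref{thm:sparse}(b).

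If $L\gamma\to\infty$ along a subsequence, take $t=1$ and $\eta_1=\gamma$. Then (b) applies and $\Delta F_1/\eta_1=\Theta_P(L\gamma)$. This proves necessity in the sparse case of Theorem~\ref{thm:rule}.

\subsection{The First-Order Update}

By the proof of Lemma~\ref{lem:reg}, with probability tending to one all selections in pass $t$ are locally constant, so the derivative in Theorem~\ref{thm:sparse}(c) exists. For each $L$, choose $\eta_t\le L^{-2}$ so small that, when the selections are locally constant, the difference quotient is within one of the derivative except with probability $1/L$. Part (a) shows that the derivative is $O_P(1)$.

For plain SGD, its inner product with $-R^t$ equals $|g^t|^2/L$. This is at least $L^{-1}\sum_{l\le\tau_0}|P_l^t(U_l^t)^\top|^2$. In the guarded process these terms are bounded. For two consecutive sub-layers, their conditional means add up to
\[
\mathrm{tr}\big(p^t\Gamma(p^t)^\top\big)+O(c_0)+o(1).
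\]
The trace is positive for almost every $p$. Choose $c_0$ small, and apply \eqref{eq:exit} and the martingale variance bound. The normalized sum is $\Omega_P(1)$. Since $R^t=O_P(1)$, this proves (c).

\section{Model Update: Lower Bound for Dense Networks}

Suppose that $V\beta\to\infty$ along a subsequence. Then $\beta\to\infty$ and $\mu:=\min(V\beta,L/\beta)\to\infty$. We work with the true network at initialization. Let $\tau_0$ be the exit time of its stream from the neighborhood in Lemma~\ref{lem:lower}. Doob's inequality again gives \eqref{eq:exit}.

Fix a small $\lambda$ and an odd $j\le\lambda L$. Differentiate with respect to an entry of $W_j$ that multiplies the row of $U(\omega_j,X_{j-1})$ of largest norm. The derivatives $T_l$ of the streams satisfy
\[
|T_j|\ge c|U(\omega_j,X_{j-1})|,\qquad T_l=T_{l-1}+\gamma G_lD_XU[T_{l-1}]\quad(l>j).
\]
Given the scores, each coordinate of a head output is Gaussian with variance at least one. Hence $|T_j|=\Omega_P(1)$, uniformly in $j$.

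By Lemma~\ref{lem:gauss}, $|T_l|^{-1}$ is a supermartingale. By Lemma~\ref{lem:lower}(ii), at each attention sub-layer before $\tau_0$ its conditional mean is multiplied by at most
\[
1-c\beta^{-1}\min(1,\gamma^2\beta^2)=1-c\mu/L .
\]
Therefore
\[
\E\big[|T_j|/|T_L|;\ \tau_0>2\lambda L\big]\le e^{-c\lambda\mu}\to0 .
\]

The corresponding entry of the gradient is $\langle R^1,D\LN(X_L)T_L\rangle$. We have $X_L=O_P(1)$. Since $R^1$ is $O_P(1)$ and has bounded density given $\theta^0$, its inner product with any $\theta^0$-measurable unit matrix is $\Omega_P(1)$ in absolute value, uniformly. It follows that, for every $K$, on $\{\tau_0>2\lambda L\}$ the fraction of odd $j\le\lambda L$ having a gradient entry of absolute value above $K$ tends to one in probability.

At $\eta_1=0$ we have
\[
-\langle R^1,\partial_{\eta_1}F\rangle=\frac1L\sum_{\text{entries }g}\frac{\alpha_{11}g^2}{\epsilon_0+\sqrt{\alpha'_{11}}\,|g|}.
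\]
Each summand is nonnegative and tends to infinity with $|g|$. Let $K\to\infty$ and then $\lambda\to0$. This shows that $|\partial_{\eta_1}F|\to\infty$ in probability. For $\eta_1$ tending to zero fast enough, $\Delta F_1/\eta_1\to\infty$ in probability. This completes the proof of Theorem~\ref{thm:rule}.

\section{Model Update over a Whole Run}

We prove Theorem~\ref{thm:run}. Divide the sub-layers into consecutive blocks of length $m=\lceil\sqrt L\rceil$, the last possibly shorter. Take an $L^{-1/3}$-net of polynomial size for the bounded set of values of $\LN(X)$. With probability tending to one, every block $I$, every net point $Y$ and every dyadic $h\in[L^{-1/3},1]$ satisfy
\begin{equation}\label{eq:blocks}
\sum_{l\in I}(1+|G_l|)\le Cm,\qquad \sum_{l\in I}(1+|G_l|)\,\mathrm{osc}(\omega_l,Y,h)\le Cmh .
\end{equation}
Indeed, we may truncate $|G_l|$ at $\log L$. The summands are then independent and lie in $[0,C\log L]$. Their means are $O(1)$ and $O(h)$ respectively, by Lemma~\ref{lem:upper}(iii). Chernoff's inequality bounds each failure probability by $\exp(-cL^{1/6}/\log L)$, and a union bound applies. For $h>1$, the second inequality follows from the first because $U$ is bounded.

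The rest is deterministic. Fix $X,\theta,\theta'$ as in the theorem. Both networks have $|W_l|\le C_S(1+|G_l|)/L$, so each stream moves by at most $C_SL^{-1/2}$ within a block. Let $\delta$ be the distance between the streams at the start of a block. Throughout that block, the inner weights and normalized streams of both networks are within $h$ of $(\omega_l,Y)$, for one net point $Y$ and a dyadic $h$ with $L^{-1/3}\le h\le C_S(\delta+L^{-1/3})$. By \eqref{eq:blocks}, the distance increases across the block by at most
\[
C_S\frac mL\big(L\|\theta'-\theta\|_\infty+\delta+L^{-1/3}\big).
\]
There are at most $L/m+1$ blocks. Gr\"onwall's inequality and the Lipschitz bound on the final $\LN$ finish the proof.

\end{document}
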